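# The Exact Price of Evaluating Generative Models by a Truncated KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rare events make it impossible to rank generative models by KL divergence from a finite sample. Aiyer, Mansour, Moran and Shao (2026a) introduced the $\beta$-restricted KL divergence, which ignores a $\beta$ fraction of the data, and left its evaluability open. We determine exactly what can be guaranteed for this metric.

Suppose one of two models has $\beta$-restricted divergence at most $t$. If the selected model may ignore at most a $2\beta$ fraction of the data, no finite guarantee is possible. For every larger fraction, the optimal guarantee is the same explicit function $\Phi_\beta(t)$, with $\Phi_\beta(0)>0$ and asymptotic slope $\frac{1-\beta}{1-2\beta}$. In particular, the metric is not weakly evaluable. A trimmed mean of paired log-likelihood differences attains $\Phi_\beta$ with a sample size independent of the domain, while any improvement on $n$ points requires $\Omega(n/\log n)$ samples. For restricted Rényi divergences of order above one, the optimal slope is $2$, even for arbitrarily small truncations.

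## 1 Introduction

Comparing two generative models by held-out perplexity is an attempt to find out which is closer to the data in KL divergence. Aiyer et al. (2026a) showed that no algorithm can do this in the worst case, even up to a constant factor. The obstruction is an event that is too rare to be sampled and on which one model is extremely poor.

A natural repair is to forgive each model its worst $\beta$ fraction of the data. The same authors proved that the resulting metric cannot be evaluated by perplexity, and cannot be evaluated with factor $1$ by any algorithm. They asked what guarantees are possible for it in general. This is the question we answer:

> **If one of two models fits most of the ground truth, what can a finite sample guarantee about the model we select?**

Truncation does remove the obstruction of rare events, but a second one remains. A sample reveals how much mass the ground truth puts on a large region. It does not reveal whether that mass is spread out or concentrated on a small part of the region. We compute exactly how much this uncertainty costs.

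**Our Contributions.** Table 1 summarizes the results. Here $f_\beta$ is the restricted KL divergence, $f_{\alpha,\beta}$ is its Rényi analogue, and $\mathrm{Cov}_N$ is the coverage profile.

*Table 1: Optimal guarantees for the selected model.*

| Better model satisfies | Selected model is judged by | Optimal guarantee |
|---|---|---|
| $f_\beta\le t$ | $f_{\beta'}$, $\beta'\le2\beta$ | $\infty$ (Theorem 3.1) |
| $f_\beta\le t$ | $f_{\beta'}$, $2\beta<\beta'<1$ | $\Phi_\beta(t)=\frac{1-\beta}{1-2\beta}t+O(1)$ (Theorem 3.1) |
| $\mathrm{Cov}_N\le b\le\frac12$ | $\mathrm{Cov}_{\lambda N}$ | $b+\min\{\frac12,\frac{N-1+(\lambda+1)b}{\lambda-1}\}$ (Theorem 4.1) |
| $f_{\alpha,\beta}\le t$, $\alpha>1$ | $f_{\alpha,\beta'}$, $2\beta<\beta'<\frac12+\beta$ | $2t+O(1)$ (Corollary 4.2) |

- **An Exact Lower Bound.** One construction shows that the truncation must be more than doubled, and that no further truncation improves on $\Phi_\beta$. This rules out weak evaluability with any factor.
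- **An Optimal Variant of Perplexity.** Trimming the *differences* of the two models' losses matches the lower bound at every $t$ simultaneously. The optimal factor is also attainable for any finite number of models.
- **The Cost of Doing Better.** Going below $\Phi_\beta$ takes, up to a logarithm, as many samples as learning the ground truth in total variation.
- **A Separation of KL from Rényi.** Without truncation, neither is evaluable. With a vanishing amount of truncation, the optimal factor tends to $1$ for KL and stays at $2$ for every order above one.

### 1.1 Related Work

**Evaluability.** We use the framework of Aiyer et al. (2026a). Their open question on real-valued integral probability metrics was settled by Aiyer et al. (2026b). Talwar (2026) studies a different notion, in which the test data may have been used for training. To our knowledge, the two negative results quoted above are all that was known about evaluating the restricted KL divergence.

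**Hypothesis Selection.** For total variation the optimal factor is $3$ (Yatracos, 1985; Bousquet et al., 2019). For Hellinger distance, see Baraud (2011) and Modak et al. (2025). For coverage, the simple tournament of Chen et al. (2025, Section 6.3) competes at threshold $\lambda N$ with the best model at threshold $N$, with an additive term of order $N/\lambda$. Theorem 4.1 gives the exact trade-off for two models.

**Robust Likelihoods.** Paired log-likelihood differences are classical in model comparison (Vuong, 1989). So are clipped likelihood ratios (Huber, 1965), trimmed likelihoods (Hadi and Luceño, 1997) and trimmed means (see Lugosi and Mendelson, 2021). Our contribution is the exact minimax property of the paired trimmed mean.

**Lower Bound Techniques.** Hiding structure by shuffling and a birthday bound is standard, and is used by Bousquet et al. (2019) and Aiyer et al. (2026a). The $n/\log n$ barrier goes back to Valiant and Valiant (2011). We reach it through the moment matching and change of measure of Wu and Yang (2016).

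## 2 Problem Setup

The domain $\mathcal X$ is countably infinite unless stated otherwise, and logarithms are natural. We write $p$ for the ground truth. For a model $q$, let $L_q=\log(p/q)\in(-\infty,\infty]$, defined on the support of $p$. Then
$$\mathbb E_p\,e^{-L_q}\le1,\qquad\text{and hence}\qquad p(L_q\le-z)\le e^{-z}.\tag{1}$$

**Definition 2.1 (Restricted KL divergence; Aiyer et al., 2026a).** For $\beta\in(0,1)$,
$$f_\beta(q,p)=\inf_{E\subseteq\mathcal X:\ p(E)\ge1-\beta}\big[\mathbb E_p(L_q\mid E)\big]_+ .$$

This quantity is nonincreasing in $\beta$ and is at most $\mathrm{KL}(p\|q)$.

An evaluation algorithm knows two models $q_1,q_2$, receives IID samples $x_1,\dots,x_m\sim p$, and outputs $\hat q\in\{q_1,q_2\}$. It may be randomized. A metric $f$ is *$c$-weakly evaluable* if, for all $\varepsilon,\delta$, a sample size independent of $p,q_1,q_2$ suffices to ensure $f(\hat q,p)\le c\min_jf(q_j,p)+\varepsilon$ with probability $1-\delta$.

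To measure how far a metric is from being evaluable, we let the output be judged by a more lenient metric.

**Definition 2.2 (Frontier).** Fix metrics $f,f'$ and $t\ge0$. A number $u$ is *achievable* if, for every $\delta>0$, there are an algorithm and a sample size such that for all $p,q_1,q_2$,
$$\min_j f(q_j,p)\le t\quad\Longrightarrow\quad\Pr[f'(\hat q,p)\le u]\ge1-\delta .$$
The *frontier* of $(f,f')$ at $t$ is the infimum of the achievable numbers, or $\infty$ if there are none.

If $f$ is $c$-weakly evaluable and $f'\le f$, then the frontier at $t$ is at most $ct$.

## 3 The Restricted KL Divergence

Fix $\beta\in(0,\frac12)$. For $t>\log(1-\beta)$, consider the system
$$(1-2\beta)u+\beta v=(1-\beta)t,\qquad(1-2\beta)e^{-u}+\beta e^{-v}=1,\qquad u>t>v.\tag{2}$$
Move along the line given by the first equation, starting at $u=v=t$. The left side of the second equation starts below $1$, has derivative $(1-2\beta)(e^{-v}-e^{-u})>0$ in $u$, and tends to infinity. So (2) has a unique solution, which is continuous in $t$. Define $\Phi_\beta(t)=u$.

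For $t\ge0$, the second equation gives $\log\beta<v<-\log2$. Therefore
$$\frac{(1-\beta)t+\beta\log2}{1-2\beta}<\Phi_\beta(t)<\frac{(1-\beta)t+\beta\log(1/\beta)}{1-2\beta},\tag{3}$$
and the gap in the upper bound vanishes as $t\to\infty$.

Our main result combines Theorems 3.3 and 3.5 below.

**Theorem 3.1.** *For every $t\ge0$, the frontier of $(f_\beta,f_{\beta'})$ at $t$ is $\infty$ if $\beta'\le2\beta$, and is $\Phi_\beta(t)$ if $2\beta<\beta'<1$.*

Together with (3), this settles the question of weak evaluability.

**Corollary 3.2.** *The metric $f_\beta$ is not weakly evaluable. More generally, a guarantee $f_{\beta'}(\hat q,p)\le c\min_jf_\beta(q_j,p)+a+\varepsilon$ for all $\varepsilon,\delta>0$ requires $\beta'>2\beta$, $c\ge\frac{1-\beta}{1-2\beta}$ and $a\ge\Phi_\beta(0)>0$.*

### 3.1 The Lower Bound

The selected model can be poor at *every* point, which explains why additional truncation does not help.

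**Theorem 3.3.** *Fix $t\ge0$, $\varepsilon>0$, $M<\infty$, a sample size and an algorithm. There are finitely supported $p,q_1,q_2$ with $\min_jf_\beta(q_j,p)\le t$ such that, with probability at least $\frac12-\varepsilon$, both of the following hold:*

- *$L_{\hat q}(x)\ge\Phi_\beta(t)-\varepsilon$ for every $x$ in the support of $p$;*
- *$f_{2\beta}(\hat q,p)\ge M$.*

**Proof Construction.** Take three large blocks $A_0,A_1,A_2$. The models are uniform on each block, with the following masses. They are distributions by (2).

| | $A_0$ | $A_1$ | $A_2$ |
|---|---|---|---|
| $q_1$ | $(1-2\beta)e^{-u}$ | $\beta e^{-v}$ | $0$ |
| $q_2$ | $(1-2\beta)e^{-u}$ | $0$ | $\beta e^{-v}$ |

The ground truth has block masses close to $(1-2\beta,\beta,\beta)$. In world 1, its mass in $A_2$ sits on a small random subset. Model $q_1$ discards $A_2$ and offsets its loss on $A_0$ by its gain on $A_1$. Model $q_2$ misses $A_1$, and is far too diffuse on $A_2$. World 2 is the mirror image, and a sample without repeated points cannot tell the worlds apart.

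### 3.2 Paired Trimmed Perplexity

The obvious algorithm discards each model's largest losses $-\log q(x_s)$ and compares the remaining averages. It has no finite guarantee. Let $p$ put mass $\beta$ on one point $o$ and spread the rest uniformly over $n$ other points. Let $q_1$ be uniform on those $n$ points, and let $q_2=e^{-M}p$ on the support of $p$. Then $f_\beta(q_1,p)=0$ and $f_{\beta'}(q_2,p)=M$. Every loss of $q_1$ is at least $\log n$, while the loss of $q_2$ is $O(1)$ at $o$ and $\log n+O(1)$ elsewhere. So $q_2$ wins for large $n$ whenever $o$ is sampled.

The remedy is to score both models on the same samples. Fix $\beta'\in(2\beta,1)$, let $\kappa=(\beta'-2\beta)/3$, and choose $0<\eta\le\kappa/9$.

**Definition 3.4 (Safe model).** A point is *frequent* if it occurs more than $\kappa m$ times in the sample. A *deletion* is a set of at most $(\beta+3\eta)m$ indices that contains all or none of the occurrences of each frequent point. Model $q_i$ is *safe* if for every deletion $I$ there is a deletion $J$ with
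$$\prod_{s\notin I\cup J}q_i(x_s)\ \ge\prod_{s\notin I\cup J}q_{3-i}(x_s).$$

A safe model always exists. If $I$ witnessed that $q_1$ is unsafe and $J$ witnessed that $q_2$ is unsafe, then each product outside $I\cup J$ would be strictly smaller than the other.

When no point is frequent and all likelihoods are positive, the rule is simple. Sort the numbers $\log q_1(x_s)-\log q_2(x_s)$, and drop $\lfloor(\beta+3\eta)m\rfloor$ from each end. Then $q_1$ is safe exactly when the rest have a nonnegative sum. The clause about frequent points is there because Definition 2.1 cannot discard part of an atom.

**Theorem 3.5.** *There are $c,C>0$, depending only on $\beta,\beta'$, with the following property. Let $\varepsilon,\delta\in(0,1)$, $\eta=c\varepsilon$ and $m\ge C\varepsilon^{-2}\log(2/\delta)$, and output any safe model $\hat q$. If $\min_jf_\beta(q_j,p)\le t$, then with probability at least $1-\delta$,*
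$$f_{\beta'}(\hat q,p)\le\Phi_\beta(t)+\varepsilon(1+t).$$

The algorithm does not use $t$. Taking $\beta$ small in (3), and using $f_\beta\le\mathrm{KL}$, gives a positive result with the untruncated divergence as the benchmark.

**Corollary 3.6.** *For all $\varepsilon,\delta\in(0,1)$, a sample size depending only on $\varepsilon,\delta$ suffices to ensure $f_\varepsilon(\hat q,p)\le(1+\varepsilon)\min_j\mathrm{KL}(p\|q_j)+\varepsilon$ with probability $1-\delta$.*

The factor does not compound when there are $K\ge2$ models. Let $\ell_i=\log(\max_jq_j/q_i)\ge0$, with $\ell_i=0$ where all models vanish. Choose a model $i$ and a deletion $J$ that minimize $\sum_{s\notin J}\ell_i(x_s)$.

**Proposition 3.7.** *Let $\eta=c\varepsilon$ and $m\ge C\varepsilon^{-2}\log(K/\delta)$, for suitable $c,C$ depending only on $\beta,\beta'$. If $\min_jf_\beta(q_j,p)\le t$, then with probability at least $1-\delta$ this rule satisfies*
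$$f_{\beta'}(\hat q,p)\le\frac{(1-\beta)t+\beta\log(K/\beta)}{1-2\beta}+\varepsilon(1+t+\log K).$$

### 3.3 The Sample Complexity Below the Frontier

On a domain of $n$ points, repeated samples appear after about $\sqrt n$ draws and expose the construction above. A more careful construction survives much longer.

**Theorem 3.8.** *Fix $t\ge0$, $\beta'\in(0,1)$ and $u_0\ge0$, and suppose that $u_0<\Phi_\beta(t)$ or $\beta'<2\beta$. On a domain of size $n$, any algorithm that ensures $f_{\beta'}(\hat q,p)\le u_0$ with probability $2/3$ whenever $\min_jf_\beta(q_j,p)\le t$ needs $\Omega(n/\log n)$ samples.*

## 4 Coverage and Rényi Divergences

We now ask whether truncation helps Rényi divergences as much as it helps KL. For $\alpha>1$, define
$$f_{\alpha,\beta}(q,p)=\inf_{p(E)\ge1-\beta}\Big[\tfrac1{\alpha-1}\log\mathbb E_p\big(e^{(\alpha-1)L_q}\mid E\big)\Big]_+ .$$
This metric is governed by the tails of $L_q$, that is, by the coverage profile $\mathrm{Cov}_N(q,p)=p(L_q\ge\log N)$ of Chen et al. (2025). So we first compute the frontier for coverage.

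**Theorem 4.1.** *For $N,\lambda>1$ and $b\in[0,\frac12]$, the frontier of $(\mathrm{Cov}_N,\mathrm{Cov}_{\lambda N})$ at $b$ is $b+a$, where*
$$a=\min\Big\{\frac12,\ \frac{N-1+(\lambda+1)b}{\lambda-1}\Big\}.$$

Aiyer et al. (2026a) proved that coverage is not weakly evaluable by exploiting its discontinuity at the threshold. Theorem 4.1 shows that the failure persists however far the threshold is relaxed, since the frontier at $b=0$ is positive. Making it small requires a threshold of order at least $N^2$. On the logarithmic scale this is a factor of two.

**Corollary 4.2.** *For $\alpha>1$ and $0<2\beta<\beta'<\frac12+\beta$, the frontier of $(f_{\alpha,\beta},f_{\alpha,\beta'})$ is $2t+O(1)$ as $t\to\infty$.*

## 5 Open Questions

**Many Models.** Theorem 3.3 and Proposition 3.7 determine the truncation threshold and the optimal factor for every $K$. They do not determine the additive term when $K\ge3$.

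**Finite Domains.** We have not proved an upper bound matching Theorem 3.8. It would be interesting to know how the sample complexity depends on the distance below the frontier.

## Appendix A: Proofs From Section 3

We write $L_j$ for $L_{q_j}$.

### A.1 The Lower Bound

To *shuffle* a distribution on blocks of $n$ points, apply an independent uniformly random permutation to each block. The shuffle is drawn once, before sampling.

**Lemma A.1.** *Let $n\ge m$. Suppose two distributions have all point masses at most $\rho$, and their vectors of block masses are within $\eta$ in total variation. After shuffling, the laws of $m$ samples are within $m\eta+m^2\rho$ in total variation.*

*Proof.* Compare each law with the following one: draw $m$ block labels according to the block masses, then draw uniformly random distinct points with those labels. If we sample before permuting, the two can be coupled to agree unless a point repeats. This has probability at most $\binom m2\rho$. The two label sequences are within $m\eta$ of each other. ∎

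**Proof of Theorem 3.3.** Use the models of Section 3.1 on blocks of size $n$. We choose a small $\eta>0$, then a large integer $R$, then a large multiple $n$ of $R$.

In world 1, the masses of $A_0,A_1,A_2$ under $p$ are $1-2\beta-\eta$, $\beta+\eta$ and $\beta$. The mass is uniform on $A_0$, uniform on $A_1$, and uniform on a random subset of $n/R$ points of $A_2$. World 2 exchanges $A_1$ and $A_2$.

In world 1, the set $E=A_0\cup A_1$ has mass $1-\beta$, and
$$\mathbb E_p[L_1\mathbf 1_E]=(1-2\beta-\eta)\Big(u+\log\big(1-\tfrac{\eta}{1-2\beta}\big)\Big)+(\beta+\eta)\Big(v+\log\big(1+\tfrac\eta\beta\big)\Big).$$
By (2), this equals $(1-\beta)t-\eta(u-v)+O(\eta^2)$. So $f_\beta(q_1,p)\le t$ for small $\eta$.

On the support of $p$, the function $L_2$ equals $u-O(\eta)>0$ on $A_0$, $\infty$ on $A_1$, and $v+\log R$ on $A_2$. Thus $L_2\ge u-\varepsilon$ everywhere, for small $\eta$ and large $R$. Every set of mass at least $1-2\beta$ has mass at least $\eta$ in $A_1\cup A_2$. Hence $f_{2\beta}(q_2,p)\ge\eta(v+\log R)\ge M$ for large $R$.

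The same statements hold in world 2 with the models exchanged. By Lemma A.1, the two sample laws are within $m\eta+m^2R/n\le2\varepsilon$. So in one world the algorithm outputs the poor model with probability at least $\frac12-\varepsilon$. By averaging, this holds for some fixed choice of the random subset. ∎

### A.2 The Upper Bounds

The first lemma is a dual certificate for the construction above.

**Lemma A.2.** *Let $t\ge0$ and let $(u,v)$ solve (2). There is $\theta\in(v,u)$ such that, whenever $p(E)\ge1-\beta$ and $\mathbb E_p(L_q\mid E)\le t$,*
$$\mathbb E_p[(L_q-\theta)_+\mathbf 1_E]\le(p(E)-\beta)(u-\theta).$$

*Proof.* The strictly convex function
$$\Gamma(z)=\frac{e^{-z}-e^{-v}+e^{-v}(z-v)}{e^{-v}-e^{-u}}$$
satisfies $\Gamma(v)=\Gamma'(v)=0$ and $\Gamma'(u)=1$. Let $\theta=u-\Gamma(u)\in(v,u)$. The tangents at $v$ and $u$ give $\Gamma(z)\ge(z-\theta)_+$.

By (1), $\mathbb E_p(e^{-L_q}\mid E)\le1/(1-\beta)$. By (2), the variable $Z$ that equals $u$ with probability $\frac{1-2\beta}{1-\beta}$, and $v$ otherwise, has $\mathbb EZ=t$ and $\mathbb Ee^{-Z}=1/(1-\beta)$. Both $z$ and $e^{-z}$ have positive coefficients in $\Gamma$, so
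$$\mathbb E_p(\Gamma(L_q)\mid E)\le\mathbb E\,\Gamma(Z)=\tfrac{1-2\beta}{1-\beta}(u-\theta).$$
Finally, $p(E)\frac{1-2\beta}{1-\beta}\le p(E)-\beta$, because $p(E)\ge1-\beta$. ∎

The next two lemmas pass between the population and the sample. We use the DKW inequality (Massart, 1990): an empirical distribution function is uniformly within $\xi$ of the true one, except with probability $2e^{-2m\xi^2}$.

Let $\hat p$ be the empirical distribution, and assume $m\ge C_0(\eta\kappa)^{-2}\log(2/\delta)$ for a large absolute constant $C_0$. Identifying $\mathcal X$ with $\mathbb N$, DKW gives $\sup_x|\hat p(x)-p(x)|\le\eta\kappa/2$ with probability $1-\delta/2$. Let $H=\{x:p(x)\ge\kappa/2\}$, and let $F$ be the set of frequent points. On this event,
$$F\subseteq H,\qquad|\hat p(x)-p(x)|\le\eta\,p(x)\ \text{ for }x\in H,\qquad p(x)\le2\kappa\ \text{ for }x\notin F.\tag{4}$$
For deletions $I,J$, write $U=[m]\setminus(I\cup J)$.

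**Lemma A.3.** *Fix $E$ with $p(E)\ge1-\beta$, and $g:E\to[0,\infty)$ with $\mathbb E_p[g\mathbf 1_E]\le(p(E)-\beta)\Delta$. With probability $1-\delta$, there is a deletion $I\supseteq\{s:x_s\notin E\}$ such that, for every deletion $J$,*
$$\sum_{s\notin I}g(x_s)\le(1+C_\beta\eta)\,\Delta\,|U|.$$
*Here $C_\beta$ depends only on $\beta$.*

*Proof.* Extend $g$ by zero. By DKW we may assume (4), that $\hat p(E)\ge p(E)-\eta$, and that $\hat p(\{g>z\}\setminus H)\le p(\{g>z\}\setminus H)+\eta$ for all $z\ge0$.

Let $I$ contain all indices with $x_s\notin E$. Among the indices with $x_s\in E\setminus H$, add the $\lceil\eta m\rceil$ with the largest values of $g$, or all of them if there are fewer. Then $|I|\le(1-p(E)+3\eta)m$. Since $F\subseteq H$, the set $I$ is a deletion. Moreover,
$$\frac1m\sum_{s\notin I}g(x_s)\le(1+\eta)\mathbb E_p[g\mathbf 1_H]+\int_0^\infty\big(\hat p(\{g>z\}\setminus H)-\eta\big)_+dz\le(1+\eta)\mathbb E_p\,g.$$
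For any $J$ we have $|U|\ge(p(E)-\beta-6\eta)m$. So the sum is at most $(1+\eta)\frac{1-2\beta}{1-2\beta-6\eta}\Delta|U|$. Since $6\eta\le\frac29(1-2\beta)$, the claim follows. ∎

**Lemma A.4.** *Fix a model $q$ and $y\ge0$. With probability $1-\delta$, the following holds. If the average of $L_q(x_s)$ over $U$ is at most $y$ for some deletions $I,J$, then*
$$f_{\beta'}(q,p)\le y+\frac{4\eta(1+y)}{1-\beta'}.$$

*Proof.* Let $h=(L_q-y)_+$ and $h^-=(y-L_q)_+$. By (1), $\mathbb E_ph^-\le1+y$, and $h^-/(1+y)$ is subexponential with an absolute constant. By Bernstein's inequality and DKW, we may assume (4) together with
$$\mathbb E_{\hat p}h^-\le\mathbb E_ph^-+\eta(1+y),\qquad p(\{h>z\}\setminus H)\le\hat p(\{h>z\}\setminus H)+\eta\quad(z\ge0).$$
If $U$ is as in the statement, then
$$\frac1m\sum_{s\in U}h(x_s)\le\frac1m\sum_{s\in U}h^-(x_s)\le\mathbb E_ph^-+\eta(1+y).\tag{5}$$

We now remove from the population a set that imitates $I\cup J$. Let $\omega_1m$ and $\omega_2m$ count the indices outside $U$ whose points are frequent and infrequent, respectively. Thus $\omega_1+\omega_2\le2\beta+6\eta$.

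*Frequent points.* Let $D_1$ consist of the frequent points that have $h>0$ and do not occur in $U$. By (4), $p(D_1)\le\omega_1+\eta$. Every other frequent point with $h>0$ has all its occurrences in $U$, and satisfies $p(x)\le\hat p(x)/(1-\eta)$.

*Infrequent points.* Let $\tau=\omega_2+2\eta$ and $T(z)=\frac1m|\{s\in U:x_s\notin F,\ h(x_s)>z\}|$. Treating $H\setminus F$ and the complement of $H$ separately gives
$$p(\{h>z\}\setminus F)\le\hat p(\{h>z\}\setminus F)+2\eta\le T(z)+\tau.$$
By (5), $T(z)=0$ for large $z$. So there is a least $z_0\ge0$ with $p(\{h>z_0\}\setminus F)\le\tau$.

Start with $D_2=\{h>z_0\}\setminus F$. If $z_0>0$, then $p(\{h\ge z_0\}\setminus F)\ge\tau$, and we add points of $\{h=z_0\}\setminus F$, possibly all of them, until $p(D_2)\ge\tau$. In either case $p(D_2)\le\tau+2\kappa$ by (4), and
$$p\big(\{h>z\}\setminus(F\cup D_2)\big)\le T(z)\qquad\text{for all }z\ge0.$$
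Indeed, the left side vanishes for $z\ge z_0$, and mass at least $\tau$ has been removed for $z<z_0$.

*Conclusion.* Let $G$ be the complement of $D_1\cup D_2$. Then $p(G)\ge1-2\beta-9\eta-2\kappa\ge1-\beta'$. Integrating the last display and adding the frequent points gives
$$\mathbb E_p[h\mathbf 1_G]\le\frac1{(1-\eta)m}\sum_{s\in U}h(x_s).$$
Only points with $h>0$ were removed, so $h^-$ vanishes outside $G$. By (5),
$$\mathbb E_p[(L_q-y)\mathbf 1_G]\le\frac{\mathbb E_ph^-+\eta(1+y)}{1-\eta}-\mathbb E_ph^-\le4\eta(1+y).$$
Dividing by $p(G)$ proves the lemma. ∎

In the next two proofs we may assume $f_\beta(q_1,p)<t$. The case of equality follows by a limit from above, since the bounds are continuous in $t$ and the algorithms do not depend on it. Fix a subset $E$ of the support with $p(E)\ge1-\beta$ and $\mathbb E_p(L_1\mid E)\le t$. In particular, $L_1$ is finite on $E$.

**Proof of Theorem 3.5.** If $\hat q=q_1$, then $f_{\beta'}(\hat q,p)\le t<\Phi_\beta(t)$. It remains to treat $q_2$.

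By Lemma A.2, we can apply Lemma A.3 with $g=(L_1-\theta)_+$ and $\Delta=u-\theta$. This gives a deletion $I$. If $q_2$ is safe, there is a deletion $J$ with
$$\sum_{s\in U}L_2(x_s)\le\sum_{s\in U}L_1(x_s)\le\theta|U|+\sum_{s\notin I}g(x_s)\le y|U|,$$
where $y=u+C_\beta\eta(u-\theta)$. The first inequality holds because the unknown terms $\log p(x_s)$ are the same on both sides.

The number $y$ does not depend on the sample, so Lemma A.4 applies to $q_2$ and $y$. By (3) and $\theta>v>\log\beta$, both $u$ and $u-\theta$ are $O_\beta(1+t)$. Hence, except with probability $2\delta$, safety of $q_2$ implies
$$f_{\beta'}(q_2,p)\le\Phi_\beta(t)+O_{\beta,\beta'}\big(\eta(1+t)\big).$$
Choose $c$ small enough and halve $\delta$. ∎

**Proof of Proposition 3.7.** Let $w=\min_jL_j$, so that $L_i=w+\ell_i$ on $E$. By (1), $\mathbb E_pe^{-w}\le K$. Set
$$\theta=1+\log(\beta/K)<0,\qquad g=(w-\theta)_++\ell_1=L_1-\theta+(\theta-w)_+ .$$
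Since $z_+\le e^{z-1}$, we have $\mathbb E_p(\theta-w)_+\le\beta$. Therefore
$$\mathbb E_p[g\mathbf 1_E]\le p(E)(t-\theta)+\beta\le(p(E)-\beta)\Delta,\qquad\text{where }\Delta=\frac{(1-\beta)(t-\theta)+\beta}{1-2\beta}.$$
Let $I$ be the deletion from Lemma A.3. The selected pair $(i,J)$ satisfies $\sum_{s\notin J}\ell_i(x_s)\le\sum_{s\notin I}\ell_1(x_s)$. As $\ell_i\ge0$,
$$\sum_{s\in U}L_i(x_s)\le\sum_{s\in U}w(x_s)+\sum_{s\notin I}\ell_1(x_s)\le\theta|U|+\sum_{s\notin I}g(x_s)\le y|U|,$$
where $y=\theta+(1+C_\beta\eta)\Delta$. Now $\theta+\Delta=\frac{(1-\beta)t+\beta\log(K/\beta)}{1-2\beta}$ and $\Delta=O_\beta(1+t+\log K)$. Apply Lemma A.4 to all $K$ models and take a union bound. ∎

### A.3 The Near-Linear Lower Bound

**Lemma A.5.** *Fix $R>1$ and $\eta\in(0,1)$. There is $c>0$ such that, for large $n$, there are random distributions $\nu_1,\nu_R$ on $[n]$ with two properties.*

1. *For each $r\in\{1,R\}$, with probability $1-\eta$, the distribution $\nu_r$ gives mass at least $1-\eta$ to the points with $|\log(n\nu_r(x)/r)|\le\eta$. We call these points typical.*
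2. *For $m\le cn/\log n$, the laws of $m$ samples from $\nu_1$ and from $\nu_R$ are within $\eta$ in total variation.*

*Proof.* Let $d=\lceil\log n\rceil$, $\sigma=\eta/4$ and $\Lambda=1+2Rd^2/\sigma$. Markov's inequality for polynomials states that $\|P'\|_\infty\le\frac{2d^2}{\Lambda-1}\|P\|_\infty$ on $[1,\Lambda]$ when $\deg P\le d$. Hence $|P(R)-P(1)|\le\sigma\|P\|_\infty$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta=\zeta_+-\zeta_-$ on $[1,\Lambda]$, of norm at most $\sigma$, with $\int P\,d\zeta=P(R)-P(1)$ for all such $P$. Taking $P=1$ shows that $\zeta_+$ and $\zeta_-$ have the same mass $s\le\sigma$. So the probability measures
$$\mu_1=\frac{\delta_1+\zeta_+}{1+s},\qquad\mu_R=\frac{\delta_R+\zeta_-}{1+s}$$
have the same moments up to order $d$.

Let $W_r$ have law $z^{-1}\mu_r(dz)$ on $[1,\Lambda]$, with the remaining mass at $0$. Then $W_1$ and $W_R$ have mean $1$ and the same moments up to order $d+1$. Also $\mathbb E[W_r\mathbf 1\{W_r=r\}]\ge1-\sigma$.

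Give each $x\in[n]$ an independent copy $W_r(x)$, and normalize these weights to obtain $\nu_r$. If all weights vanish, use the uniform distribution. Since $\mathbb EW_r^2\le\Lambda=o(n)$, Chebyshev's inequality shows that with probability $1-o(1)$ the total weight is $(1+o(1))n$, and the points of weight $r$ carry at least $(1-2\sigma)n$ of it. This proves property 1.

For property 2, it suffices to take $m=\lfloor cn/\log n\rfloor$. Given the weights, draw independent counts $Z_x\sim\mathrm{Poisson}(2mW_r(x)/n)$. They form the histogram of a Poisson number of samples from $\nu_r$, and that number is at least $m$ with probability $1-o(1)$. So $m$ samples can be simulated from the counts with error $o(1)$, by a procedure that does not depend on $r$.

Unconditionally the counts are IID, with
$$\Pr[Z_x=j]=\sum_{i\ge0}\frac{(-1)^i(2m/n)^{i+j}\,\mathbb EW_r^{i+j}}{i!\,j!}.$$
Choose $c$ so that $4m\Lambda/n\le d/e^3$. By moment matching and $k!\ge(k/e)^k$, the $\ell_1$ distance between the two laws of $Z_x$ is at most
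$$\sum_{k>d}\frac{(4m\Lambda/n)^k}{k!}\le\sum_{k>d}e^{-2k}\le n^{-2}.$$
The two count vectors are therefore within $1/n$ in total variation. ∎

**Proof of Theorem 3.8.** It suffices to use three blocks of size $n$. By continuity, choose $t'\in(\log(1-\beta),t)$ whose solution $(u,v)$ of (2) has $u>0$. If $u_0<\Phi_\beta(t)$, also require $u>u_0$. Take the models of Section 3.1 for this solution. Let $\eta$ be small, and let $\log R\ge u-v+1$.

In world 1, $p$ equals $(\beta-\eta)\nu_1$ on $A_1$ and an independent $(\beta-\eta)\nu_R$ on $A_2$. The remaining mass is uniform on $A_0$. World 2 exchanges $A_1$ and $A_2$. For $m\le cn/\log n$, Lemma A.5 shows that the sample laws are within $2\eta$.

Consider world 1 on the event, of probability at least $1-2\eta$, that property 1 holds in both blocks. Let $E$ consist of $A_0$ and the typical points of $A_1$. Then
$$p(E)\ge1-2\beta+2\eta+(\beta-\eta)(1-\eta)\ge1-\beta.$$
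On the two parts of $E$, the function $L_1$ is $u+O(\eta)$ and $v+O(\eta)$, with constants independent of $R$. Thus $\mathbb E_p(L_1\mid E)=t'+O(\eta)$, and $f_\beta(q_1,p)\le t$ for small $\eta$.

Next, $L_2\ge u$ on $A_0$. On $A_1$ and on the typical points of $A_2$, we have $L_2\ge v+\log R-1\ge u$. The remaining points have mass at most $\eta$. By the log-sum inequality, any set $Y$ of them satisfies $\mathbb E_p[L_2\mathbf 1_Y]\ge p(Y)\log p(Y)\ge-\eta\log(1/\eta)$. Hence
$$f_{\beta'}(q_2,p)\ge u-\frac{\eta u+\eta\log(1/\eta)}{1-\beta'}.$$
If $u_0<\Phi_\beta(t)$, this exceeds $u_0$ for small $\eta$.

If instead $\beta'<2\beta$, take $3\eta<2\beta-\beta'$. Every set of mass at least $1-\beta'$ then has mass at least $2\beta-\beta'-3\eta$ on $A_1$ and the typical points of $A_2$. For large $R$, this gives
$$f_{\beta'}(q_2,p)\ge(2\beta-\beta'-3\eta)(v+\log R-1)-\eta\log(1/\eta)>u_0.$$

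By symmetry, the algorithm must output $q_j$ in world $j$ with probability at least $\frac23(1-2\eta)$, for $j=1,2$. These two probabilities sum to at most $1+2\eta$, which is a contradiction for small $\eta$. ∎

## Appendix B: Proofs From Section 4

**Proof of Theorem 4.1.** *Upper bound.* Let $B_j=\{q_j>\lambda q_{3-j}\}$. These two sets are disjoint. If $\mathrm{Cov}_N(q_j,p)\le b$, then
$$\mathrm{Cov}_{\lambda N}(q_{3-j},p)\le b+p(B_j).\tag{6}$$
Define tests $\psi_j=1+\lambda\mathbf 1_{B_{3-j}}-\mathbf 1_{B_j}$, with values in $[0,\lambda+1]$. They satisfy
$$\mathbb E_{q_1}\psi_1+\mathbb E_{q_2}\psi_2\le2,\qquad\psi_1+\psi_2=2+(\lambda-1)\mathbf 1_{B_1\cup B_2}.$$
Reject $q_j$ if $\mathbb E_{\hat p}\psi_j>N\,\mathbb E_{q_j}\psi_j+(\lambda+1)(b+\eta)$. If exactly one model is rejected, output the other. Otherwise, output a model $q_i$ maximizing $\hat p(B_i)$.

A model with $\mathrm{Cov}_N(q_j,p)\le b$ has $\mathbb E_p\psi_j\le N\,\mathbb E_{q_j}\psi_j+(\lambda+1)b$. By Hoeffding's inequality, $O(\eta^{-2}\log(2/\delta))$ samples ensure with probability $1-\delta$ that it is not rejected and that $p(B_j)\le\hat p(B_j)+\eta$.

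If the other model is output, then neither was rejected. Adding the two test inequalities gives
$$2+(\lambda-1)\big(\hat p(B_1)+\hat p(B_2)\big)\le2N+2(\lambda+1)(b+\eta).$$
Also, $\hat p(B_j)$ is the smaller of two numbers with sum at most $1$. Hence $\hat p(B_j)\le a+O_\lambda(\eta)$, and (6) gives the upper bound.

*Lower bound.* Note that $b\le a\le\frac12$. Let $q_1$ be uniform on each of three blocks of size $n$, with
$$q_1(A_0)=\frac{1-2a}N,\qquad q_1(A_1)=\frac{\max\{a,\lambda(a-b)\}}N,\qquad q_1(A_2)=\frac{a-b}N.$$
These masses sum to $\frac1N\max\{1-b,\ 1+(\lambda-1)a-(\lambda+1)b\}\le1$. Put the remainder on an extra point. Obtain $q_2$ by exchanging $A_1$ and $A_2$.

In world 1, define $p$ as follows, and then shuffle it.

- Mass $1-2a$ is uniform on $A_0$.
- Mass $a$ is uniform on $\lceil na/\max\{a,\lambda(a-b)\}\rceil$ points of $A_1$.
- Mass $b$ is uniform on a set $S$ of $\lceil\sqrt n\rceil$ points of $A_2$.
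- Mass $a-b$ is uniform on $A_2\setminus S$.

As $n\to\infty$, we have $p\le(1+o(1))Nq_1$ outside $S$. We also have $p\ge(1-o(1))\lambda Nq_2$ on the support of $p$ in $A_1\cup S$, which has mass $a+b$. World 2 is the mirror image. By Lemma A.1, the sample laws are within $o(1)$ for any fixed $m$.

Run this construction with $N'\in(1,N)$ and $\lambda'>\lambda N/N'$ in place of $N,\lambda$, and let $a'$ be the corresponding value of $a$. For large $n$, one model has $\mathrm{Cov}_N\le b$ and the other has $\mathrm{Cov}_{\lambda N}\ge a'+b$. In one of the worlds, the latter is selected with probability at least $\frac12-o(1)$. Letting $(N',\lambda')\to(N,\lambda)$ completes the proof. ∎

**Proof of Corollary 4.2.** We use two implications, valid for any truncation level $\gamma$ and $N,C>1$:
$$\mathrm{Cov}_N\le\gamma\ \Rightarrow\ f_{\alpha,\gamma}\le\log N,\qquad\qquad f_{\alpha,\gamma}\le t\ \Rightarrow\ \mathrm{Cov}_{Ce^t}\le\gamma+C^{1-\alpha}.$$
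The first follows by taking $E=\{L_q<\log N\}$. The second is Markov's inequality on a nearly optimal set $E$.

For the upper bound, fix $C$ so that $b=\beta+C^{1-\alpha}<\beta'/2$. Let $N=Ce^t$ and $\lambda=C'N$. The frontier in Theorem 4.1 is at most $2b+N/(\lambda-1)$, which is below $\beta'$ for a large constant $C'$. So $\log(\lambda N)=2t+O(1)$ is achievable.

For the lower bound, take $N=\lambda=e^t$ with $t>0$, and $b=\beta$. The frontier in Theorem 4.1 is then $\beta+\frac12$. Fix $C$ with $\beta'+C^{1-\alpha}<\beta+\frac12$. If $u$ is achievable for $(f_{\alpha,\beta},f_{\alpha,\beta'})$ at $t$, then the same algorithm ensures $\mathrm{Cov}_{Ce^u}(\hat q,p)\le\beta'+C^{1-\alpha}$ whenever some model has $\mathrm{Cov}_N\le\beta$. This forces $Ce^u>\lambda N$, that is, $u>2t-\log C$. ∎
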